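# Monotonic Features of Gaussian Inputs Are Hard to Find from Data but Easy to Find with an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f(x)=g(Ax)$, where $x$ is standard Gaussian in $\mathbb R^d$, $g$ is monotonic with values in $[0,1]$, and $A$ is an unknown matrix with condition number at most $\kappa$. Magdon-Ismail and Sill asked whether linear features in which $f$ is monotonic can be constructed efficiently, from data or from an oracle. We answer both questions for this model, scoring features by the $L^1$ error of the best monotonic function of them.

A linear fit to $N$ data points gives features with expected error at most $(\kappa-1)^2/(8\kappa)+\kappa\sqrt{d/N}$. For $d\ge3$ and $1<\kappa\le2$, no method improves the first term by more than a constant factor, in the worst case, from $c(\kappa-1)e^{c\sqrt d}$ noiseless points. For fixed $d\ge3$ and any fixed error below $1/2$, the sample complexity grows as $\kappa^{(d-1)/2}$, up to a logarithmic factor.

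With an oracle, expected error $\epsilon$ is attainable in time polynomial in $d$, $\log\kappa$ and $1/\epsilon$, with no smoothness assumption on $g$.

## 1 Introduction and Background

To impose monotonicity on a learned function, one must know the variables in which the target is monotonic, and the directions. Magdon-Ismail and Sill [13] showed that a least squares linear fit reveals the directions when the inputs are independent or jointly Gaussian. However, the measured variables may not be the right ones. If a lender releases only linear mixtures of its indicators, then credit quality is monotonic in certain combinations of the released variables, and these combinations must be found first.

Question 2 of [13] asks for efficient algorithms to construct such *monotonic features*. It proposes two measures of cost, the number of data points and the number of calls to an oracle. We show that the two measures give opposite answers, and that from data the linear fit is already close to the limit when the hidden features are weakly correlated.

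If $f$ depends on a single linear feature of Gaussian inputs, the linear fit is proportional to that feature [5]. Gamarnik and Gaudio [8] estimate monotonic Lipschitz functions of a constant number of sparse non-negative features, under a non-degeneracy condition. Here there are $d$ features and no such assumptions.

Sample lower bounds of the form $e^{\Omega(\sqrt d)}$ are known for learning monotonic Boolean functions [4] and for testing them [3]. Those results take the order as given, and they do not imply that features are hard to find. Indeed, for $\kappa=1$ we will find features from $O(d/\epsilon^2)$ points. We know of no earlier lower bound or oracle algorithm for the question in [13].

### 1.1 Preliminary Definitions and Results

Throughout, $X,X',Z,Z'$ are independent standard Gaussian vectors in $\mathbb R^d$, with law $\gamma$, and $T,T'$ are independent standard Gaussian scalars. We write $|x|$ for the Euclidean norm, $\|f\|=E|f(X)|$ for functions, and $t^-=\max(-t,0)$. Vector inequalities are coordinatewise, and functions are Borel. The symbols $c,C$ denote positive absolute constants that may change from line to line.

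**Definition 1.1** *The class $\mathcal F(d,\kappa)$ consists of the functions $f(x)=g(Ax)$, where $g:\mathbb R^d\to[0,1]$ is non-decreasing in each variable and $A$ is invertible with $\|A\|\|A^{-1}\|\le\kappa$. We call $f$ a classification function if it is $\{0,1\}$-valued.*

Monotonicity directions are absorbed into the rows of $A$. The covariance matrix of the hidden features $AX$ has condition number at most $\kappa^2$, so they are independent when $\kappa=1$. Gaussian inputs with any known invertible covariance reduce to this setting by whitening.

**Definition 1.2** *For a $k\times d$ matrix $B$, let $\operatorname{err}(f,B)=\inf_h\|f-h(B\,\cdot)\|$, over non-decreasing $h:\mathbb R^k\to[0,1]$. We call $B$ admissible if $Bu\ge0$ for some unit vector $u$.*

The error is at most $1/2$, as $h\equiv1/2$ shows. Every $B$ with at most $d$ rows is admissible. If $B$ is not admissible, then no two distinct inputs have comparable features, and monotonicity imposes no constraint at all.

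An estimator sees $N$ independent noiseless points $(x_j,f(x_j))$ with $x_j\sim\gamma$, and outputs an admissible $\hat B$. It may be randomized and may know $\kappa$. The minimax error is

$$\mathcal E_N(d,\kappa)=\inf_{\hat B}\ \sup_{f\in\mathcal F(d,\kappa)}E\,\operatorname{err}(f,\hat B).$$

For a unit vector $u$, let $\operatorname{err}(f,u)$ be the distance from $f$ to the $[0,1]$-valued functions that are non-decreasing on every line in direction $u$. It is convex and 1-Lipschitz in $f$, and

$$Bu\ge0\quad\Longrightarrow\quad\operatorname{err}(f,B)\ge\operatorname{err}(f,u).\tag{1}$$

The slope of the linear fit is $w=E[f(X)X]$, and $|w|\le E\max(T,0)=1/\sqrt{2\pi}$. If $g$ is smooth with bounded gradient, Gaussian integration by parts gives, as in [13],

$$w=A^T\lambda,\qquad\lambda=E[(\nabla g)(AX)]\ge0.\tag{2}$$

Mollifying $g$ preserves monotonicity and converges in $L^1$. We may therefore assume this smoothness when proving inequalities that are continuous in $f$.

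Put $P_\alpha f(x)=Ef(x\cos\alpha+Z\sin\alpha)$. The next lemma collects two standard estimates; compare [7] for (i) and [12] for (ii).

**Lemma 1.3**

*(i) If $F:\mathbb R^d\to[0,1]$ is smooth with bounded gradient, then $\operatorname{err}(F,u)\le\sqrt{\pi/2}\,E(\partial_uF(X))^-$.*

*(ii) If $f\in\mathcal F(d,\kappa)$ and $\alpha>0$, then $\|f-P_\alpha f\|\le\alpha\kappa\sqrt d$.*

**Proof:** (i) For $z\perp u$, let $h(z+tu)=F(z+tu)+\int_0^t(\partial_uF(z+ru))^-dr$. This function is non-decreasing in $t$. On each line, its mean distance from $F$ is $\int(\partial_uF(z+ru))^-P[T>|r|]\,dr$. Now use $P[T>|r|]\le\frac12e^{-r^2/2}$, and clip $h$ to $[0,1]$.

(ii) The point $X\cos r+Z\sin r$ and its derivative in $r$ are independent standard Gaussians. Integrating over $r\in[0,\alpha]$ gives $\|f-P_\alpha f\|\le\alpha E|\nabla f(X)|$. By (2), $E|\nabla f(X)|\le\|A\|\sum_i\lambda_i\le\kappa\sqrt d\,|w|$. ■

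Conversely to (1), one good direction yields $d$ good features.

**Lemma 1.4 (From a direction to features.)** *Given $\kappa$, a unit vector $u$ and $\delta\in(0,1/2]$, one can write down an invertible $B$ such that $\operatorname{err}(f,B)\le\operatorname{err}(f,u)+2\delta$ for all $f\in\mathcal F(d,\kappa)$.*

**Proof:** Let $\alpha=\delta/(\kappa\sqrt d)$, and complete $u$ to an orthonormal basis $u,v_2,\dots,v_d$. Let $B^{-1}$ have columns $u,\ u+\delta\alpha v_2,\dots,u+\delta\alpha v_d$.

Suppose $h:\mathbb R^d\to[0,1]$ is non-decreasing along $u$. Then so is $P_\alpha h$, and $|\nabla P_\alpha h|\le\cot\alpha\le1/\alpha$. Hence $\tilde h(x)=P_\alpha h(x)+\delta\,u\cdot x$ is non-decreasing along every column of $B^{-1}$, so it is a monotonic function of $Bx$. Since $P_\alpha$ is an $L^1$ contraction, Lemma 1.3(ii) gives $\|f-\tilde h\|\le\|f-h\|+2\delta$. Clip $\tilde h$ to $[0,1]$. ■

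### 1.2 Contribution

We first show that the linear fit remains useful when the features are hidden. It finds features with error $O((\kappa-1)^2)$ from a sample whose size is linear in $d$ (Theorem 2.1).

Our main result is that this is as far as data can take us (Theorem 2.2). For $d\ge3$ and $1<\kappa\le2$, the two theorems give

$$c(\kappa-1)^2\le\mathcal E_N(d,\kappa)\le(\kappa-1)^2\quad\text{whenever}\quad\frac{6d}{(\kappa-1)^4}\le N\le c(\kappa-1)e^{c\sqrt d}.\tag{3}$$

Thus, for fixed $\kappa$ and large $d$, the linear fit reaches a plateau that no estimator leaves before $N=e^{c\sqrt d}$. When the features are visible, [13] shows that Gaussian dependence does not disturb the signs of the exact linear fit. When they are hidden, any fixed $\kappa>1$ makes small error unattainable in the worst case from polynomially many points.

As $\kappa$ grows, the plateau rises to the trivial error $1/2$. In fixed dimension $d\ge3$, we determine the sample complexity to be $\kappa^{(d-1)/2}$ up to a factor $\log\kappa$ (Theorem 2.7). All our lower bounds use only classification functions and allow any number of output features.

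With an oracle, we construct features in time polynomial in $d$, $\log\kappa$ and $1/\epsilon$ (Theorem 3.1). For classification functions, $d\ge3$ and small constant error, order $d\log\kappa$ queries are necessary once $\kappa$ is large (Theorem 3.2).

### 1.3 Paper Outline

Section 2 treats data and Section 3 treats the oracle. Section 4 lists what remains open.

## 2 Constructing Features from Data

### 2.1 The Linear Fit

Since the input covariance is known, we estimate the linear fit by $\hat w=\frac1N\sum_j(f(x_j)-\frac12)x_j$.

**Theorem 2.1 (Linear Fit.)** *Let $f\in\mathcal F(d,\kappa)$. Apply Lemma 1.4 to $u=\hat w/|\hat w|$ (any unit vector if $\hat w=0$), with $\delta=\min\{\frac12,\frac\kappa6\sqrt{d/N}\}$. The resulting features satisfy*

$$E\,\operatorname{err}(f,\hat B)\le\frac{(\kappa-1)^2}{8\kappa}+\kappa\sqrt{\frac dN}.$$

**Proof:** Fix any vector $\hat w=|\hat w|u$, and let $\Delta=|\hat w-w|$. We bound $\operatorname{err}(f,u)$ in terms of $\Delta$, for which we may take $g$ smooth. By (2) and the Cauchy–Schwarz inequality,

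$$E(\partial_uf)^-\le\sum_i\lambda_i(Au)_i^-\le\tfrac12\big(|\lambda||Au|-w\cdot u\big).$$

We have $|\lambda|\le|\hat w||A^{-T}u|+\|A^{-1}\|\Delta$ and $w\cdot u\ge|\hat w|-\Delta$. Kantorovich's inequality states that $|Au||A^{-T}u|\le(\kappa+1/\kappa)/2$. Using also $|\hat w|\le1/\sqrt{2\pi}+\Delta$, we get

$$E(\partial_uf)^-\le\frac{(\kappa-1)^2}{4\kappa}|\hat w|+\frac{\kappa+1}2\Delta\le\frac{(\kappa-1)^2}{4\kappa\sqrt{2\pi}}+\kappa\Delta.$$

For our estimator, $E\Delta\le\frac12\sqrt{d/N}$. Lemmas 1.3(i) and 1.4 finish the proof. ■

### 2.2 A Lower Bound for All Estimators

**Theorem 2.2 (Lower Bound.)** *Let $d\ge3$, $\kappa\ge1$, $N\ge1$ and $\theta\in(0,1]$, and put $q_\theta=(1+c\theta\kappa/\sqrt d)^{-(d-1)}$. The following hold even if the targets are restricted to classification functions.*

*(i) $\mathcal E_N(d,\kappa)\ge c\min\{(\kappa-1)^2,1\}-2N^2q_1$.*

*(ii) $\mathcal E_N(d,\kappa)\ge\frac12-\theta-C(\theta\kappa)^{-1/3}-2N^2q_\theta$.*

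*(iii) An estimator that always outputs an invertible matrix with condition number at most $c\sqrt d$ has worst-case expected error at least $c-2N^2q_1$, even for $\kappa=1$.*

Since $q_1\le e^{-c\sqrt d}$, part (i) gives the lower bound in (3). Part (iii) shows that the ill-conditioning of the features in Lemma 1.4 cannot be removed. In particular, for large $d$, a hidden rotation cannot be replaced by a good rotation without $e^{c\sqrt d}$ points.

The hard target is a union of random orthants. It is a continuous relative of Talagrand's random DNF [14], which is also used in [3], and Poisson orthants are classical in extreme value theory [2]. We choose their intensity so that the mean of the target is exactly a function of one linear form. The data then reveal that form and almost nothing else. We also arrange equality in Kantorovich's inequality, so that the revealed direction is a bad one.

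**The construction.** Let $S_1=\{1,\dots,\lceil d/2\rceil\}$, and let $S_2$ be the remaining coordinates. Let $\xi,\zeta$ be the indicator vectors of $S_1,S_2$, scaled to unit length. Define

$$a=\frac{\xi+\zeta}{\sqrt2},\qquad A_0=I-\Big(1-\frac1\kappa\Big)aa^T,\qquad\lambda=\frac\theta2\big[(\kappa+1)\xi+(\kappa-1)\zeta\big].$$

The symmetric matrix $A_0$ has condition number $\kappa$, and

$$A_0\lambda=\theta\xi,\qquad A_0\xi=\frac{(\kappa+1)\xi-(\kappa-1)\zeta}{2\kappa}.\tag{4}$$

We have $\lambda_i\ge\theta\kappa/(2\sqrt d)$ on $S_1$. If $\kappa\ge2$, then $\lambda_i\ge\theta\kappa/(4\sqrt d)$ for all $i$.

Let $\nu$ be the product measure on $[-\infty,\infty)^d$ with $\nu\{p:p\le y\}=(\ln2)e^{\lambda\cdot y}$. A coordinate with $\lambda_i=0$ carries a point mass at $-\infty$. Let $\Pi$ be a Poisson process with intensity $\nu$. For an orthogonal matrix $R$, put

$$O(x)=\{p:p\le A_0Rx\},\qquad f_{R,\Pi}(x)=\mathbf 1[\Pi\cap O(x)\ne\emptyset].$$

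Every $f_{R,\Pi}$ is a classification function in $\mathcal F(d,\kappa)$. Define

$$L(v)=\sum_i\lambda_i|(A_0v)_i|,\qquad\rho(v)=\sum_i\lambda_i(A_0v)_i^-=\tfrac12\big(L(v)-\theta\,\xi\cdot v\big).$$

By (4), $O(x)$ has measure $m(x)=(\ln2)e^{\theta\xi\cdot Rx}$. The intersection of two orthants is the orthant of the coordinatewise minimum. Hence, for $\tau\ge0$,

$$\nu(O(x)\cap O(x'))=\sqrt{m(x)m(x')}\,e^{-L(R(x-x'))/2},\qquad\nu(O(x)\cap O(x+\tau u))=m(x)e^{-\tau\rho(Ru)}.\tag{5}$$

The proof of Theorem 2.2 rests on four lemmas. The first two show that the data say little about the target. The last two show that every direction chosen in advance is bad.

**Lemma 2.3 (Overlap.)** *The number $q=E\,\nu(O(X)\cap O(X'))$ does not depend on $R$, and*

$$q=(\ln2)e^{\theta^2/4}\,Ee^{-L(Z)/\sqrt2}\le q_\theta.$$

**Proof:** The identity follows from (5), since $X+X'$ and $X-X'$ are independent. The prefactor is less than 1.

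Write $A_0Z=Z^\perp+(a\cdot Z)a/\kappa$, where $Z^\perp$ is the projection of $Z$ onto $a^\perp$. Let $\phi(y)=\exp(-\sum_i\lambda_i|y_i|/\sqrt2)$. The function $t\mapsto E\phi(Z^\perp+ta)$ is even, and it is log-concave by Prékopa's theorem. It is therefore largest at $t=0$, so $q\le E\phi(Z^\perp)$.

We use the geometric Brascamp–Lieb inequality [1] in Gaussian form. It states that if unit vectors $v_i$ and weights $c_i>0$ satisfy $\sum_ic_iv_iv_i^T=I$ on a subspace, then $E\prod_i\phi_i(v_i\cdot Z)^{c_i}\le\prod_i(E\phi_i(T))^{c_i}$ for all $\phi_i\ge0$. Take $c_i=1-a_i^2$, and let $\sqrt{c_i}\,v_i$ be the projection of the $i$th coordinate vector onto $a^\perp$. With $\phi_i(t)=e^{-\lambda_i|t|/\sqrt{2c_i}}$, we obtain

$$q\le\prod_i\big(Ee^{-\lambda_i|T|/\sqrt2}\big)^{c_i}\le\prod_i(1+\lambda_i/3)^{-c_i}.$$

The last step holds because $|T|$ stochastically dominates a uniform variable on $[0,1]$, so that $Ee^{-r|T|}\le(1-e^{-r})/r\le(1+r/2)^{-1}$.

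If $\kappa\ge2$, use $\sum_ic_i=d-1$ and the lower bound on all the $\lambda_i$. If $\kappa<2$, use only $S_1$, for which $\sum_{i\in S_1}c_i\ge(d-1)/2$, together with $\sqrt{1+r}\ge1+r/3$ on $[0,3]$. ■

For the rest of this section, $R$ is uniform among the orthogonal matrices that fix $\xi$, and is independent of $\Pi$. Then $m(x)$ does not depend on $R$.

**Lemma 2.4 (Decoupling.)** *Let $\hat u$ be computed from $N$ data points labelled by $f_{R,\Pi}$, and take values in a set $U$ of unit vectors. Then*

$$E\,\operatorname{err}(f_{R,\Pi},\hat u)\ge\inf_{u\in U}E\,\operatorname{err}(f_{R,\Pi},u)-2N^2q.$$

**Proof:** Take independent copies $\Pi_0,\dots,\Pi_N$ of the process, independent of $R$ and of the inputs. Assemble $\Pi$ by using $\Pi_j$ on $O(x_j)\setminus\bigcup_{l<j}O(x_l)$ for $j\ge1$, and $\Pi_0$ elsewhere. Given $R$ and the inputs, $\Pi$ is Poisson with intensity $\nu$, so the joint law is the correct one.

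Let $y_j'=f_{R,\Pi_j}(x_j)$. Given $R$, $\Pi_0$ and the inputs, these labels are independent with means $1-e^{-m(x_j)}$. The output $u'$ of the estimator on $(x_j,y_j')_j$ is therefore independent of $(R,\Pi_0)$.

The true label of $x_j$ differs from $y_j'$ only if $\Pi$ or $\Pi_j$ meets $O(x_j)\cap\bigcup_{l<j}O(x_l)$. This has probability at most $2(j-1)q$. Hence $P[\hat u\ne u']\le N(N-1)q$.

Similarly, $f_{R,\Pi}(X)\ne f_{R,\Pi_0}(X)$ only if $\Pi$ or $\Pi_0$ meets $O(X)\cap\bigcup_jO(x_j)$. Thus $E\|f_{R,\Pi}-f_{R,\Pi_0}\|\le2Nq$. It follows that

$$E\,\operatorname{err}(f_{R,\Pi},\hat u)\ge E\,\operatorname{err}(f_{R,\Pi_0},u')-N(N+1)q.$$

The independence of $u'$ gives the claim. ■

**Lemma 2.5 (Error along a direction.)** *Fix any orthogonal $R$ and unit vector $u$, and write $\rho=\rho(Ru)$. Taking expectations over $\Pi$,*

*(i) $E\,\operatorname{err}(f_{R,\Pi},u)\ge c\min\{\rho,1\}$;*

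*(ii) $E\,\operatorname{err}(f_{R,\Pi},u)\ge\frac12-\theta-2\min\{1,\rho^{-1/3}\}$.*

**Proof:** Write $f=f_{R,\Pi}$. Let $z$ be standard Gaussian in $u^\perp$, and let $h:\mathbb R^d\to[0,1]$ be non-decreasing along $u$.

(i) Put $x=z+Tu$ and $x'=z+T'u$. If $T<T'$, $f(x)=1$ and $f(x')=0$, then $|f-h|(x)+|f-h|(x')\ge1$. So $2\operatorname{err}(f,u)$ is at least the probability of this event over $z,T,T'$.

With probability at least $c$, we have $|\xi\cdot Rz|\le1$, $T\in[-2,-1]$ and $T'\in[0,1]$. In that case $m(x),m(x')\in[c,C]$, and (5) gives

$$P_\Pi[f(x)=1,\ f(x')=0]=e^{-m(x')}\Big(1-e^{-m(x)(1-e^{-\rho(T'-T)})}\Big)\ge c\min\{\rho,1\}.$$

(ii) Let $\psi=1-e^{-m}$ be the mean of $f$ over $\Pi$, and let $D=f-\psi$. Since $f$ is $\{0,1\}$-valued,

$$|f-h|\ge f-2|\psi-\tfrac12|-2hD.$$

As a function of $\xi\cdot Rx$, the mean $\psi$ equals $\frac12$ at zero and is $(\theta/e)$-Lipschitz. So $\|\psi-\frac12\|\le\theta/3$, and the first two terms have expectation at least $\frac12-\theta$.

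For the last term, fix $z$. Let $\Phi$ be the normal distribution function, and put $S(r)=\int_r^1D(z+\Phi^{-1}(t)u)\,dt$ for $r\in[0,1]$. On this line $h$ is a mixture of threshold functions, so the Gaussian mean of $hD$ is at most $\max|S|$. The function $S$ is 1-Lipschitz and vanishes at 1, so $\max|S|^3\le3\int_0^1S^2$.

Let $x'=x+\tau u$ with $\tau\ge0$, and let $n=m(x)e^{-\tau\rho}$. By (5), $n\le m(x')$ and

$$0\le E[D(x)D(x')]=e^{-m(x)-m(x')}(e^n-1)\le ne^{-m(x)}\le e^{-1}e^{-\tau\rho}.$$

Therefore $ES(r)^2\le e^{-1}Ee^{-\rho|T-T'|}\le1/(3\rho)$, and $E\max|S|\le\rho^{-1/3}$. Also $\max|S|\le1$. These bounds do not involve $h$, so (ii) follows. ■

**Lemma 2.6 (No direction is safe.)** *There is an absolute constant $s_0>0$ such that the following hold for every unit vector $u$.*

*(i) If $\theta=1$, then $\rho(Ru)\ge c\min\{(\kappa-1)^2,1\}$ with probability at least $\frac12$. If also $|\xi\cdot u|\le s_0$, then $\rho(Ru)\ge c$ with probability at least $\frac12$.*

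*(ii) If $\kappa\ge2$, then $E\min\{1,\rho(Ru)^{-1/3}\}\le C(\theta\kappa)^{-1/3}$.*

**Proof:** Write $Ru=s\xi+tv$, where $s=\xi\cdot u$, $t=\sqrt{1-s^2}$, and $v$ is uniform on the unit sphere of $\xi^\perp$. Let $n=\lfloor|S_1|/2\rfloor\ge d/6$, and put

$$W=d^{-1/2}\sum_{k=1}^n|v_{2k-1}-v_{2k}|\le1.$$

Both $\xi$ and $a$ are constant on $S_1$. So coordinates $2k-1$ and $2k$ of $A_0Ru$ differ by $t(v_{2k-1}-v_{2k})$, and

$$L(Ru)\ge\theta\kappa tW/2.\tag{6}$$

Write $v=G/|G|$, with $G$ standard Gaussian in $\xi^\perp$. The differences $G_{2k-1}-G_{2k}$ are $N(0,2)$. If $V$ is the sum of their absolute values, convexity gives $EV^{-1/2}\le Cn^{-1/2}$. By Hölder's inequality,

$$EW^{-1/3}\le d^{1/6}(E|G|)^{1/3}(EV^{-1/2})^{2/3}\le C.\tag{7}$$

(i) By (7), there is an absolute $w_0\in(0,1]$ with $P[W\ge w_0]\ge\frac12$. Put $s_0=w_0/8$. If $|s|\le s_0$ and $W\ge w_0$, then $t\ge\frac12$, and (6) gives $\rho(Ru)\ge w_0/16$.

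Suppose instead that $|s|>s_0$. By (4), $\rho(\pm\xi)=(\kappa\mp1)^2/(4\kappa)$. Since $\rho$ is convex,

$$\max\{\rho(s\xi+tv),\rho(s\xi-tv)\}\ge\rho(s\xi)\ge s_0\frac{(\kappa-1)^2}{4\kappa}.$$

The vectors $v$ and $-v$ have the same law, and $(\kappa-1)^2/\kappa\ge\frac12\min\{(\kappa-1)^2,1\}$. This proves (i).

(ii) The vector $b=(\xi-\zeta)/\sqrt2$ is fixed by $A_0$, and its entries have size at most $C/\sqrt d$. Since every $\lambda_i\ge\theta\kappa/(4\sqrt d)$,

$$L(Ru)\ge c\theta\kappa|b\cdot Ru|\ge c\theta\kappa(|s|-t).$$

Use this when $t<\frac12$, and use (6) otherwise. In both cases $L(Ru)\ge c_0\theta\kappa W$ for an absolute $c_0>0$.

If $c_0\kappa W\ge2$, then $\rho(Ru)\ge c_0\theta\kappa W/4$. If not, then $\theta\kappa W\le2/c_0$. Either way, $\min\{1,\rho(Ru)^{-1/3}\}\le C(\theta\kappa W)^{-1/3}$, and (7) applies. ■

**Proof: (Theorem 2.2.)** Draw the target $f_{R,\Pi}$ at random. Given the output $\hat B$, choose a unit vector $\hat u$ with $\hat B\hat u\ge0$. By (1) and Lemmas 2.3 and 2.4, the expected error is at least $\inf_uE\operatorname{err}(f_{R,\Pi},u)-2N^2q_\theta$.

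Part (i) follows from Lemmas 2.5(i) and 2.6(i) with $\theta=1$. Part (ii) follows from Lemmas 2.5(ii) and 2.6(ii); it is trivial for $\kappa<2$ if $C$ is large enough.

For (iii), let $b_j$ be the columns of $\hat B^{-1}$. Then $\hat Bb_j\ge0$, $|b_j|\ge1/\|\hat B\|$, and $\sum_j(\xi\cdot b_j)^2\le\|\hat B^{-1}\|^2$. If the condition number is at most $s_0\sqrt d$, some $\hat u=b_j/|b_j|$ therefore has $|\xi\cdot\hat u|\le s_0$. Apply Lemma 2.4 with $U=\{u:|\xi\cdot u|\le s_0\}$, and then Lemma 2.5(i) and the second statement of Lemma 2.6(i). ■

### 2.3 Sample Complexity

The exponent of $\kappa$ in Theorem 2.2 is the right one. The matching estimator looks for violating pairs, in the manner of the sample-based tester of [9].

**Theorem 2.7 (Fixed Dimension.)** *Fix $d\ge3$ and $\epsilon\in(0,\frac12)$. Let $N(\kappa)$ be the least $N$ with $\mathcal E_N(d,\kappa)\le\epsilon$. There are constants $c',C'>0$, depending on $d$ and $\epsilon$, such that for all large $\kappa$,*

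$$c'\kappa^{(d-1)/2}\le N(\kappa)\le C'\kappa^{(d-1)/2}\log\kappa.$$

**Proof:** The lower bound is Theorem 2.2(ii) with $\theta=(\frac12-\epsilon)/3$. For the upper bound, Lemma 1.4 shows that it suffices to find a direction with expected error $O(\epsilon)$.

Scale $A$ so that $\|A\|=1$. Put $r=1/(\kappa\sqrt d)$ and $u^*=A^{-1}\mathbf 1/|A^{-1}\mathbf 1|$. Then $Au^*\ge r\mathbf 1$, so $Av\ge0$ whenever $|v-u^*|\le r$. Let $U$ be an $(r/2)$-net of the sphere with $|U|\le(5/r)^d$.

For each $u\in U$, divide $u^\perp$ into cubes of diameter $\epsilon r/8$. Call the product of a cube with $\mathbb Ru$ a *tube*. Reject $u$ if some tube contains data points $x,x'$ with $u\cdot(x'-x)\ge\epsilon/4$ and $f(x)>f(x')$. Output any $u$ that is not rejected. The net point nearest to $u^*$ is never rejected, since for it $(x'-x)/(u\cdot(x'-x))$ lies within $r$ of $u^*$.

Suppose $\operatorname{err}(f,u)>2\epsilon$. The function $f$ is uniformly within $\epsilon$ of an average of indicators of its upper level sets. By convexity, one such indicator $f_1$ has $\operatorname{err}(f_1,u)>\epsilon$. Call a tube $K$ *bad* if every threshold in $u\cdot x$ disagrees with $f_1$ with probability at least $\epsilon/2$, conditional on $K$. The bad tubes have total mass at least $\epsilon/2$. Those that meet the ball of radius $2\sqrt{d/\epsilon}$ have total mass at least $\epsilon/4$, and there are at most $H=C(d,\epsilon)\kappa^{d-1}$ of them.

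In a bad tube, choose $t$ with $P[f_1=1,\ u\cdot X\le t\mid K]=\epsilon/8$. Then

$$P[f_1=0,\ u\cdot X>t+\epsilon/4\mid K]\ge\epsilon/2-\epsilon/8-\epsilon/4=\epsilon/8.$$

A data point in each of these two disjoint sets rejects $u$.

Take a Poisson number of points with mean $n=32\sqrt H/\epsilon^2$, and put $a_K=n\epsilon\gamma(K)/8$. Over the tubes just counted, $\sum_Ka_K\ge\sqrt H$, and hence $\sum_K\min\{a_K,1\}^2\ge1$. So $u$ survives with probability at most

$$\prod_K\big(1-(1-e^{-a_K})^2\big)\le e^{-1/4}.$$

With $k=\lceil4\ln(|U|/\epsilon)\rceil$ independent batches, all such $u$ are rejected except with probability $\epsilon$. The batches fit within $kn/\epsilon$ points except with probability $\epsilon$, and further points only add rejections. ■

## 3 Constructing Features with an Oracle

### 3.1 A Polynomial-Time Algorithm

The oracle returns $f(x)$ at any chosen $x$. We count time in the real-number model, with Gaussian sampling and elementary functions at unit cost.

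**Theorem 3.1 (Oracle Algorithm.)** *There is a randomized algorithm that, given $d$, $\kappa$, $\epsilon\in(0,\frac12]$ and an oracle for $f\in\mathcal F(d,\kappa)$, outputs an invertible $B$ with $E\operatorname{err}(f,B)\le10\epsilon$. Its running time and number of queries are polynomial in $d$, $\log(2\kappa)$ and $1/\epsilon$.*

Smoothing $f$ at a scale near $1/\kappa$ and estimating gradients directly would cost a power of $\kappa$. Instead, we widen the smoothing kernel in directions where this hardly changes the function. When no such direction remains, the monotonic directions have moderate length in the coordinates of the kernel. Windows elongated along flat directions appear in [10], and determinant arguments of the kind below are familiar from rescaling algorithms for linear programming [6].

**Proof:** Set

$$\alpha=\frac\epsilon{\kappa\sqrt d},\qquad\ell=\lceil2d\log_2(1/\alpha)\rceil+1,\qquad\eta=\frac\epsilon\ell,\qquad f_0(x)=f(x\cos\alpha).$$

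For an invertible matrix $M$, define

$$F_M(x)=Ef_0(x+MZ),\qquad G_M(x)=M^T\nabla F_M(x)=E[f_0(x+MZ)Z],$$

$$Q_M=E[G_M(X)G_M(X)^T]+M^TM.$$

Note that $|G_M|\le1$. The first term of $Q_M$ is the mean of $f_0(X+MZ)f_0(X+MZ')ZZ'^T$. So $2n$ queries estimate it with mean squared Frobenius error at most $d^2/n$.

The algorithm makes at most $\ell+1$ estimates. By Markov's inequality, polynomially many queries make all of them as accurate as required below, except with probability $\epsilon$. We assume that they are.

*Step 1: widening the kernel.* Start with $M=(\tan\alpha)I$. Then $F_M=P_\alpha f$ and $\|f-F_M\|\le\epsilon$. Repeat the following at most $\ell$ times.

Compute a symmetric estimate $\hat Q$ of $Q_M$ with operator norm error at most $\eta^2/4$. Cholesky elimination either shows that $\hat Q\succ\frac34\eta^2I$, or finds a unit vector $z$ with $z^T\hat Qz\le\frac34\eta^2$. In the first case, stop. In the second case, replace $M$ by $M'=M(I+(\sqrt2-1)zz^T)$.

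At an update, $z^TQ_Mz\le\eta^2$. So $v=Mz$ satisfies $|v|\le\eta$ and $E|G_M(X)\cdot z|\le\eta$. Moreover,

$$M'M'^T=MM^T+vv^T,\qquad\det M'=\sqrt2\det M.$$

After $j\le\ell$ updates, $\|M\|^2\le\tan^2\alpha+\ell\eta^2\le1$. Hence $2^{j/2}\alpha^d\le\det M\le1$, which forces $j<\ell$. The loop therefore stops with $\|M\|\le1$ and $Q_M\succeq\frac12\eta^2I$.

Each update changes the function very little. We have $F_{M'}(x)=EF_M(x+Tv)$, and $\partial_vF_M=G_M\cdot z$ is bounded by 1. The laws of $X$ and $X+rv$ are within $|r|\eta$ in total variation, so $E|\partial_vF_M(X+rv)|\le\eta(1+|r|)$. Integrating from $0$ to $T$ gives

$$\|F_{M'}-F_M\|\le\eta\,E(|T|+T^2/2)\le2\eta.$$

The final $M$ thus satisfies $\|f-F_M\|\le3\epsilon$.

*Step 2: convex minimization.* Let $u^*$ be a unit vector with $Au^*\ge0$, and put $z^*=M^{-1}u^*$, so that $|z^*|\ge1$. The function $G_M\cdot z^*=\partial_{u^*}F_M$ takes values in $[0,|z^*|]$. Its mean is $E[F_M(X)\,u^*\cdot X]\le1$. Therefore

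$$\tfrac12\eta^2|z^*|^2\le z^{*T}Q_Mz^*\le|z^*|+1\le2|z^*|,$$

and so $|z^*|\le r_0:=4/\eta^2$. This radius depends on $\kappa$ only through $\log\kappa$.

The convex function $J(z)=E(G_M(X)\cdot z)^-$ vanishes at $z^*$. Also, $z^*$ lies in one of the $2d$ convex sets

$$K_i^\pm=\{z:|z|\le r_0,\ \pm(Mz)_i\ge1/\sqrt d\}.$$

Draw $n$ Gaussian points. At each, estimate $G_M$ by averaging $n$ queries and projecting onto the unit ball. Let $\hat J$ be the resulting empirical version of $J$. The usual symmetrization and contraction inequalities give

$$E\sup_{|z|\le r_0}|\hat J(z)-J(z)|\le\frac{4r_0}{\sqrt n}+r_0\sqrt{\frac dn}.$$

We require this supremum to be at most $\epsilon/\sqrt d$.

The function $\hat J$ is convex and 1-Lipschitz, and each $K_i^\pm$ is a ball cut by a halfspace. Projected subgradient descent therefore minimizes $\hat J$ on each non-empty $K_i^\pm$ to within $\epsilon/\sqrt d$ in polynomial time. The best point $\hat z$ found has $J(\hat z)\le3\epsilon/\sqrt d$ and $|M\hat z|\ge1/\sqrt d$.

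For $u=M\hat z/|M\hat z|$, this gives $E(\partial_uF_M)^-\le3\epsilon$. By Lemma 1.3(i), $\operatorname{err}(f,u)\le7\epsilon$. Lemma 1.4 with $\delta=\epsilon$ adds $2\epsilon$, and inaccurate estimates add at most $\epsilon$ to the expected error. ■

### 3.2 Query Complexity

The construction of Section 2.2 also shows that the dependence on $\log\kappa$ cannot be dropped.

**Theorem 3.2** *There is an absolute $\epsilon_0>0$ with the following property. Let $d\ge3$. Suppose a randomized algorithm makes at most $n$ queries, and outputs an admissible matrix with expected error at most $\epsilon_0$ for every classification function in $\mathcal F(d,\kappa)$. Then*

$$n\ge(d-1)\log_2(1+c\kappa/\sqrt d)-C\sqrt d.$$

**Proof:** Take $\theta=1$, and now let $R$ be uniform on the whole orthogonal group. Fix a unit vector $u$, and put $Y=\operatorname{err}(f_{R,\Pi},u)$.

The Poisson Poincaré inequality [11, Chapter 18] states that $\operatorname{Var}Y(\Pi)\le\int E\big(Y(\Pi+\delta_p)-Y(\Pi)\big)^2\nu(dp)$. Adding a point $p$ changes $Y$ by at most $P[p\in O(X)]$. Hence, given $R$,

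$$\operatorname{Var}Y\le\int P[p\in O(X)]^2\,\nu(dp)=q.$$

If $\rho(Ru)\ge1$, Lemma 2.5(i) gives $E[Y\mid R]\ge4\epsilon_0$ for a suitable $\epsilon_0$. Chebyshev's inequality then gives $P[Y\le2\epsilon_0\mid R]\le Cq$.

If $\rho(Ru)<1$, then $L(Ru)<3$. The vector $|Z|Ru$ is standard Gaussian, so Lemma 2.3 and Jensen's inequality give

$$q\ge(\ln2)\,e^{-3\sqrt d}\,P[L(Ru)<3].$$

Altogether, $P[Y\le2\epsilon_0]\le Ce^{3\sqrt d}q_1$ for every $u$.

Once its random choices are fixed, the algorithm has at most $2^n$ possible outputs. Its error is at most $2\epsilon_0$ with probability at least $\frac12$. By (1) and the union bound, $2^nCe^{3\sqrt d}q_1\ge\frac12$. ■

## 4 Conclusion

For standard Gaussian inputs and bounded targets, the cost of constructing monotonic features depends on how the target is accessed. From data, with $1<\kappa\le2$, the linear fit is optimal up to a constant factor over the whole range (3). In fixed dimension $d\ge3$, the sample complexity is a power of $\kappa$, while the query complexity is polynomial in $\log\kappa$. We have not optimized that polynomial, and it is far above the bound of Theorem 3.2.

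Two questions remain. The first concerns where the plateau ends, since Theorem 2.7 is sharp only for fixed $d$.

**Question 1** *For fixed $\kappa>1$ and $\epsilon>0$, do $\exp(\sqrt d\,(\log d)^{O(1)})$ data points suffice to construct features with error $\epsilon$?*

The second concerns the oracle algorithm, which uses Gaussian inputs both in smoothing and in passing from derivatives to error.

**Question 2** *For which other input densities can monotonic features be constructed from a number of queries polynomial in $d$, $\log\kappa$ and $1/\epsilon$?*
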